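# A Matrix-Free Proof of the Asymptotics of the Difference-Based Least Squares Derivative Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the main asymptotic results of Wang and Lin (2015) on derivative estimation with equidistant design and independent, identically distributed errors of finite variance. Instead of solving the normal equations, we test the residual against a single vector. The variance then takes one line, and the trivial bound on that vector controls both the Taylor remainder and the normal approximation. For sample size $n$ and window half-width $k\to\infty$, the variance formula and the normal limit about the mean need no smoothness. The bias formula holds uniformly over interior points when the mean function has five continuous derivatives and $k/n\to0$. One published assertion, the normal limit centered at the leading bias term, is false under its stated conditions. We give a counterexample and the exact condition for it to hold, which is met under the same smoothness when $k=O(n^{10/11})$. The method also applies to the boundary and second order estimators.

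**Keywords:** nonparametric derivative estimation, symmetric difference sequence, partial regression, asymptotic bias, asymptotic normality

## 1. Introduction

The derivatives of a regression function describe growth rates, locate peaks, and enter the formulas used for bandwidth selection. They can be estimated directly from differences of the observations. Charnigo et al. (2011) and De Brabanter et al. (2013) averaged symmetric difference quotients. Wang and Lin (2015) regressed these quotients on the squared step length and took the intercept, which lowers the bias from order $(k/n)^2$ to order $(k/n)^4$. Their main result, Theorems 1–3 of that paper, gives the variance, bias and limiting distribution of this estimator. Later work includes a robust version (Wang et al., 2019) and bias reduction by data sharpening (Chang and Braun, 2026).

Results of this type have been reached along three routes. The first inverts a moment matrix. Wang and Lin (2015) do this explicitly, and the equivalent-kernel theory of local polynomial regression does it in general (Müller, 1987; Ruppert and Wand, 1994; Fan and Gijbels, 1996). The second expands the weights in orthogonal polynomials (Gorry, 1990; Sidorenko and Riedel, 1993; Diekema and Koornwinder, 2012). The third finds the weights by minimizing the variance under moment constraints, as Gasser et al. (1985) did for kernels and Dai et al. (2016) for difference sequences.

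The estimator of Wang and Lin needs none of this machinery. Motivated by the partial regression idea of Frisch and Waugh (1933) and Lovell (1963), we remove the nuisance coefficient with one explicit vector. The rest of the proof uses only the Riemann sums of $u^s$, Taylor's theorem and basic facts about characteristic functions. These tools are classical, and the constants are those of Wang and Lin. Our contribution is a short, complete derivation and one correction. Their Theorems 1 and 2 and the second assertion of their Theorem 3 are recovered at full strength. The first assertion of their Theorem 3 is false as stated, and we determine when it is true.

Section 2 derives the representation on which the proof rests. Section 3 states the results for the first order derivative, and Section 4 treats the second order derivative. Section 5 compares the argument with earlier ones. The remaining proofs are in Appendices A–F. The whole proof of the main result consists of Section 2 and Appendices A–C.

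## 2. Motivation and Methodology for the First Order Derivative

We first rewrite the estimator as an ordinary least squares coefficient, and then isolate that coefficient.

### 2.1 Motivation

Throughout, the data follow the model

$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/n,\qquad 1\le i\le n, \tag{1}$$

where the $\epsilon_i$ are independent copies of a fixed random variable with mean zero and variance $\sigma^2<\infty$. Let $k\ge2$, and call $i$ *interior* if $k+1\le i\le n-k$. For such $i$, Wang and Lin (2015) set $\hat m^{(1)}(x_i)=\hat\beta_0$, where $(\hat\beta_0,\hat\beta_1)$ minimizes

$$\sum_{j=1}^k\frac{j^2}{n^2}\left(\frac{Y_{i+j}-Y_{i-j}}{2j/n}-\beta_0-\beta_1\frac{j^2}{n^2}\right)^2. \tag{2}$$

Put

$$h=k/n,\qquad u_j=j/k,\qquad Z_j=(Y_{i+j}-Y_{i-j})/2 .$$

Products and powers of vectors are taken coordinatewise, and $\langle f\rangle=k^{-1}\sum_{j=1}^kf_j$ denotes the average of a vector $f$.

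Moving the weight inside the square turns (2) into $\sum_j(Z_j-\beta_0hu_j-\beta_1h^3u_j^3)^2$. The vectors $u$ and $u^3$ are linearly independent, so the minimizer is unique, and the residual

$$Z-\hat\beta_0hu-\hat\beta_1h^3u^3$$

is orthogonal to every linear combination of them. Since only $\hat\beta_0$ is wanted, we use a combination that is orthogonal to $u^3$.

### 2.2 Methodology

Define

$$\rho=\frac{\langle u^6\rangle}{\langle u^4\rangle},\qquad v=\rho u-u^3,\qquad A=\langle vu\rangle .$$

These depend on $k$ alone, and they satisfy

$$\langle vu^3\rangle=0,\qquad \langle v^2\rangle=\rho A,\qquad |v_j|\le1. \tag{3}$$

The first relation is the definition of $\rho$. The second follows from the first because $v^2=\rho vu-vu^3$. The third holds because $\rho$ and $u_j$ lie in $(0,1]$. As $v\ne0$, the second relation also shows that $A>0$.

Orthogonality of the residual to $v$ now reads $\langle vZ\rangle=\hat\beta_0hA$. Hence

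$$\hat m^{(1)}(x_i)=\frac{\langle vZ\rangle}{hA}. \tag{4}$$

For $s\ge0$, the Riemann sum $\langle u^s\rangle$ tends to $1/(s+1)$ as $k\to\infty$. Therefore

$$\rho\to\frac57,\qquad A\to\frac57\cdot\frac13-\frac15=\frac4{105},\qquad \langle vu^5\rangle\to\frac57\cdot\frac17-\frac19=-\frac4{441}. \tag{5}$$

## 3. Properties of the First Order Derivative Estimator

This section gives the consequences of (3)–(5) at interior points, and then applies the same method at the boundary.

### 3.1 Asymptotic Results

In all limits, $n\to\infty$ and both $k$ and $i$ may depend on $n$.

**Theorem 1 (Uniform Asymptotic Variance)** *In model (1), with $m$ arbitrary, if $k\to\infty$ then*

$$Var[\hat m^{(1)}(x_i)]=\frac{75\sigma^2}{8}\frac{n^2}{k^3}+o\left(\frac{n^2}{k^3}\right)$$

*uniformly over interior $i$.*

**Theorem 2 (Uniform Asymptotic Bias)** *In model (1), let $m$ have five continuous derivatives on $[0,1]$. If $k\to\infty$ and $k/n\to0$, then*

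$$Bias[\hat m^{(1)}(x_i)]=-\frac{m^{(5)}(x_i)}{504}\frac{k^4}{n^4}+o\left(\frac{k^4}{n^4}\right)$$

*uniformly over interior $i$.*

The conditions on $k$ are those implicit in the $o(\cdot)$ terms of the original statements. Under the assumptions of Theorem 2, the mean square error tends to zero whenever $nk^{-3/2}\to0$, so the estimator is then consistent.

**Theorem 3 (Asymptotic Normality)** *In model (1), let $k\to\infty$ and let $i$ be interior.*

*(a) For arbitrary $m$,*

$$\frac{k^{3/2}}n\left(\hat m^{(1)}(x_i)-E[\hat m^{(1)}(x_i)]\right)\xrightarrow{d}N\left(0,\frac{75\sigma^2}8\right).$$

*(b) Let $m$ have five continuous derivatives on $[0,1]$. Then*

$$\frac{k^{3/2}}n\left(\hat m^{(1)}(x_i)-m^{(1)}(x_i)+\frac{m^{(5)}(x_i)}{504}\frac{k^4}{n^4}\right)\xrightarrow{d}N\left(0,\frac{75\sigma^2}8\right) \tag{6}$$

*if and only if*

$$r_n:=\frac{k^{3/2}}n\left(Bias[\hat m^{(1)}(x_i)]+\frac{m^{(5)}(x_i)}{504}\frac{k^4}{n^4}\right)\to0 .$$

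*In particular, (6) holds when $k=O(n^{10/11})$.*

*(c) If $m$ is as in (b) and $n^{-1}k^{11/10}\to0$, then*

$$\frac{k^{3/2}}n\left(\hat m^{(1)}(x_i)-m^{(1)}(x_i)\right)\xrightarrow{d}N\left(0,\frac{75\sigma^2}8\right).$$

Part (b) covers the order $k\asymp n^{10/11}$ that balances squared bias and variance. Wang and Lin (2015) assert (6) whenever $nk^{-3/2}\to0$ and $k/n\to0$. In that larger range, the second term of the bias can exceed the standard deviation.

**Proposition 4** *Let $m(x)=(x-1/2)^7$, let $n$ be even, and take $i=n/2$ and $k=\lfloor n^{19/20}\rfloor$. Then $nk^{-3/2}\to0$ and $k/n\to0$, but the left side of (6) tends to $-\infty$ in probability.*

### 3.2 Behavior at the Boundaries

For $k\ge2$ and $1\le i\le n-k$, the right-side estimator $\hat m^{(1)}_+(x_i)$ of Wang and Lin is the coefficient $\hat\beta_0$ obtained by minimizing

$$\sum_{j=1}^k\frac{j^2}{n^2}\left(\frac{Y_{i+j}-Y_i}{j/n}-\beta_0-\beta_1\frac nj\right)^2. \tag{7}$$

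A different test vector gives their Theorem 5.

**Theorem 5** *In model (1), let $m$ have two continuous derivatives on $[0,1]$, and let $k\to\infty$ and $k/n\to0$. Then $\hat m_+^{(1)}(x_i)$ is independent of $\epsilon_i$, and uniformly over $1\le i\le n-k$,*

$$Var[\hat m^{(1)}_+(x_i)]=12\sigma^2\frac{n^2}{k^3}+o\left(\frac{n^2}{k^3}\right),\qquad Bias[\hat m^{(1)}_+(x_i)]=\frac{m^{(2)}(x_i)}2\frac kn+o\left(\frac kn\right).$$

The original formulas are conditional on $\epsilon_i$. By the independence, the conditional and unconditional versions coincide. The left-side estimator is handled by reflection.

## 4. Second Order Derivative Estimation

For $k\ge3$ and interior $i$, the estimator $\hat m^{(2)}(x_i)$ of Wang and Lin is the coefficient $\hat\beta_0$ obtained by minimizing

$$\sum_{j=1}^k\frac{j^4}{n^4}\left(\frac{Y_{i-j}-2Y_i+Y_{i+j}}{j^2/n^2}-\beta_0-\beta_1\frac{j^2}{n^2}-\beta_2\frac{n^2}{j^2}\right)^2. \tag{8}$$

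There are now two nuisance coefficients, but one test vector still suffices.

**Theorem 6** *In model (1), let $m$ have six continuous derivatives on $[0,1]$, and let $k\to\infty$ and $k/n\to0$. Then $\hat m^{(2)}(x_i)$ is independent of $\epsilon_i$, and uniformly over interior $i$,*

$$Var[\hat m^{(2)}(x_i)]=\frac{2205\sigma^2}8\frac{n^4}{k^5}+o\left(\frac{n^4}{k^5}\right),\qquad Bias[\hat m^{(2)}(x_i)]=-\frac{m^{(6)}(x_i)}{792}\frac{k^4}{n^4}+o\left(\frac{k^4}{n^4}\right).$$

*If also $k=O(n^{12/13})$, then*

$$\frac{k^{5/2}}{n^2}\left(\hat m^{(2)}(x_i)-m^{(2)}(x_i)+\frac{m^{(6)}(x_i)}{792}\frac{k^4}{n^4}\right)\xrightarrow{d}N\left(0,\frac{2205\sigma^2}8\right),$$

*and the term in $m^{(6)}$ may be dropped if $k=o(n^{12/13})$.*

This contains Theorem 6 of Wang and Lin (2015) and the second assertion of their Corollary 7. For the first assertion of that corollary we have added the condition $k=O(n^{12/13})$, which controls the bias remainder as in Theorem 3(b).

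## 5. Discussion

The original proof of the main result has three separate parts. It inverts a matrix of power sums to get the variance. It passes a vector of Taylor terms and remainders through that inverse to get the bias. For normality it appeals to the asymptotic theory of least squares. The last two parts need bounds on the individual least squares weights, which are left to the reader. The second order result also uses the determinant and adjugate of a $3\times3$ matrix.

Here the three relations in (3) do all of this work. The relation $\langle vu^3\rangle=0$ replaces the matrix inverse and also cancels the cubic Taylor term. The relation $\langle v^2\rangle=\rho A$ gives the variance with no covariance matrix and no integral of a squared kernel. The bound $|v_j|\le1$ settles both the remainder and the central limit theorem. Since $v$ does not depend on $i$, uniformity requires no further argument.

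The weights themselves are classical. If a cubic is fitted to $Y_{i-k},\dots,Y_{i+k}$ with equal weights, the sum of squares splits into an even part and an odd part, and the odd part is twice (2). Thus $\hat m^{(1)}$ is the cubic differentiation filter of Savitzky and Golay (1964). The limiting shape $5u-7u^3$ of $v$ is, up to scale, a minimum variance kernel of Gasser et al. (1985). One could therefore deduce the results from local polynomial theory, but that would move the matrix inversion into a cited theorem. That theory covers general kernels and designs, whereas we have treated only the equidistant setting of Wang and Lin.

## Appendix A. Proof of Theorem 1

The $Z_j$ involve disjoint pairs of observations, so they are independent, each with variance $\sigma^2/2$. By (4) and (3),

$$Var[\hat m^{(1)}(x_i)]=\frac{\sigma^2\langle v^2\rangle}{2kh^2A^2}=\frac{\sigma^2\rho}{2A}\frac{n^2}{k^3}.$$

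This does not depend on $i$, and $\rho/A\to75/4$ by (5). ∎

## Appendix B. Proof of Theorem 2

Let $\omega$ be the modulus of continuity of $m^{(5)}$ on $[0,1]$. Taylor's theorem with Lagrange remainder, applied to $m(x_i\pm hu_j)$, gives

$$E[Z_j]=m^{(1)}(x_i)hu_j+\frac{m^{(3)}(x_i)}6h^3u_j^3+\frac{m^{(5)}(x_i)+\theta_j}{120}h^5u_j^5,\qquad|\theta_j|\le\omega(h).$$

Insert this in (4). The first term contributes $m^{(1)}(x_i)$ and the second contributes zero, so

$$Bias[\hat m^{(1)}(x_i)]=\frac{h^4}{120A}\left(m^{(5)}(x_i)\langle vu^5\rangle+\langle\theta vu^5\rangle\right).$$

By (3), $|\langle\theta vu^5\rangle|\le\omega(h)\to0$. By (5), $A$ has a positive limit and $\langle vu^5\rangle/(120A)\to-1/504$. Since $m^{(5)}$ is bounded, the error is $o(h^4)$ uniformly in $i$. ∎

## Appendix C. Proof of Theorem 3

We use the standard central limit theorem for weighted sums (see Hájek and Šidák, 1967), and include its proof. Let the $\eta_j$ be independent copies of a fixed variable with mean zero and variance $\tau^2<\infty$. For real weights $c_1,\dots,c_k$ depending on $k$,

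$$\sum_jc_j^2=1\ \text{ and }\ \max_j|c_j|\to0\quad\Longrightarrow\quad\sum_jc_j\eta_j\xrightarrow{d}N(0,\tau^2). \tag{9}$$

Indeed, the characteristic function $\varphi$ of $\eta_j$ satisfies $\varphi(t)-e^{-\tau^2t^2/2}=o(t^2)$ as $t\to0$. Both terms have modulus at most one, so for each fixed $t$,

$$\Big|\prod_j\varphi(c_jt)-e^{-\tau^2t^2/2}\Big|\le\sum_j\Big|\varphi(c_jt)-e^{-\tau^2c_j^2t^2/2}\Big|=o(1)\sum_jc_j^2\to0 .$$

Lévy's continuity theorem gives (9).

(a) Take $\eta_j=(\epsilon_{i+j}-\epsilon_{i-j})/2$, so that $\tau^2=\sigma^2/2$, and take $c_j=v_j/\sqrt{k\rho A}$. By (3) and (5), $\sum_jc_j^2=1$ and $\max_j|c_j|=O(k^{-1/2})$. By (4), the statistic in (a) equals $\sqrt{\rho/A}\sum_jc_j\eta_j$. Now use (9) and $\rho/A\to75/4$.

(b) The left side of (6) is the statistic in (a) plus the constant $r_n$, so $r_n\to0$ is sufficient. It is also necessary, since otherwise a subsequence of $r_n$ has a nonzero limit in $[-\infty,\infty]$, which shifts the limit law or sends its mass to infinity. If $k=O(n^{10/11})$, then $h\to0$ and

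$$k^{3/2}n^{-1}h^4=(k^{11}/n^{10})^{1/2}$$

is bounded, so Theorem 2 gives $r_n\to0$.

(c) Here $k^{11}/n^{10}\to0$. Hence (6) holds, and its term in $m^{(5)}$ tends to zero. ∎

## Appendix D. Proof of Proposition 4

The two conditions on $k$ are immediate, and $i$ is interior for large $n$. We have $m^{(1)}(x_i)=m^{(5)}(x_i)=0$ and $E[Z]=h^7u^7$. Also $\langle vu^7\rangle\to5/63-1/11=-8/693$. By (4) and (5),

$$r_n=\frac{\langle vu^7\rangle}{A}\frac{k^{15/2}}{n^7}\sim-\frac{10}{33}\,n^{1/8}\to-\infty .$$

The left side of (6) differs from $r_n$ by the statistic of Theorem 3(a), which is bounded in probability. ∎

## Appendix E. Proof of Theorem 5

In this appendix and the next, $Z$, $v$ and $A$ are redefined. With $Z_j=Y_{i+j}$, criterion (7) equals $\sum_j(Z_j-(Y_i+\beta_1)-\beta_0hu_j)^2$, so the residual is orthogonal to $1$ and $u$. Take $v=u-\langle u\rangle$. Then $\langle v\rangle=0$, $|v_j|\le1$, and

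$$A:=\langle vu\rangle=\langle v^2\rangle\to\frac1{12},\qquad\langle vu^2\rangle\to\frac14-\frac16=\frac1{12}.$$

Testing the residual against $v$ gives $\hat m_+^{(1)}(x_i)=\langle vZ\rangle/(hA)$. This does not involve $Y_i$, and its variance is $\sigma^2/(kh^2A)$.

By Taylor's theorem,

$$E[Z_j]=m(x_i)+m^{(1)}(x_i)hu_j+\frac{m^{(2)}(x_i)+\theta_j}{2}h^2u_j^2,$$

where $\theta_j\to0$ uniformly in $i$ and $j$ because $m^{(2)}$ is uniformly continuous. The bias is therefore $h\big(m^{(2)}(x_i)\langle vu^2\rangle+o(1)\big)/(2A)$. The two limits above give the stated constants. ∎

## Appendix F. Proof of Theorem 6

With $Z_j=Y_{i+j}+Y_{i-j}$, criterion (8) equals

$$\sum_j\big(Z_j-(2Y_i+\beta_2)-\beta_0h^2u_j^2-\beta_1h^4u_j^4\big)^2 .$$

The residual is orthogonal to $1,u^2,u^4$, which are linearly independent for $k\ge3$. Put

$$C_{rs}=\langle u^{r+s}\rangle-\langle u^r\rangle\langle u^s\rangle\to\frac{rs}{(r+s+1)(r+1)(s+1)},\qquad\gamma=\frac{C_{24}}{C_{44}}\to\frac{15}{14},$$

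and take $v=(u^2-\langle u^2\rangle)-\gamma(u^4-\langle u^4\rangle)$. Then $\langle v\rangle=\langle vu^4\rangle=0$ and $|v_j|\le1+|\gamma|$. Moreover,

$$A:=\langle vu^2\rangle=\langle v^2\rangle=C_{22}-\gamma C_{24}\to\frac4{45}-\frac4{49}=\frac{16}{2205},$$

$$\langle vu^6\rangle=C_{26}-\gamma C_{46}\to\frac4{63}-\frac{36}{539}=-\frac5{11}\cdot\frac{16}{2205}.$$

Testing the residual against $v$ gives $\hat m^{(2)}(x_i)=\langle vZ\rangle/(h^2A)$. This does not involve $Y_i$, and its variance is $2\sigma^2/(kh^4A)$, which gives the variance formula.

By Taylor's theorem,

$$E[Z_j]=2m(x_i)+m^{(2)}(x_i)h^2u_j^2+\frac{m^{(4)}(x_i)}{12}h^4u_j^4+\frac{m^{(6)}(x_i)+\theta_j}{360}h^6u_j^6,$$

with $\theta_j\to0$ uniformly in $i$ and $j$. The bias is thus $h^4\big(m^{(6)}(x_i)\langle vu^6\rangle+o(1)\big)/(360A)$, and $\langle vu^6\rangle/(360A)\to-1/792$.

Finally, let $c_j=v_j/\sqrt{kA}$ and $\eta_j=\epsilon_{i+j}+\epsilon_{i-j}$. By (9),

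$$\frac{k^{5/2}}{n^2}\left(\hat m^{(2)}(x_i)-E[\hat m^{(2)}(x_i)]\right)=A^{-1/2}\sum_jc_j\eta_j\xrightarrow{d}N\left(0,\frac{2205\sigma^2}8\right).$$

The factor $k^{5/2}n^{-2}h^4=(k^{13}/n^{12})^{1/2}$ is bounded if $k=O(n^{12/13})$ and tends to zero if $k=o(n^{12/13})$. Together with the bias formula, this gives the two stated centerings. ∎

## References

F. Chang and W.J. Braun. Bias reduction for local polynomial derivative estimation. arXiv:2608.13672, 2026.

R. Charnigo, B. Hall, and C. Srinivasan. A generalized $C_p$ criterion for derivative estimation. *Technometrics*, 53(3):238–253, 2011.

W. Dai, T. Tong, and M.G. Genton. Optimal estimation of derivatives in nonparametric regression. *Journal of Machine Learning Research*, 17(164):1–25, 2016.

K. De Brabanter, J. De Brabanter, B. De Moor, and I. Gijbels. Derivative estimation with local polynomial fitting. *Journal of Machine Learning Research*, 14(1):281–301, 2013.

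E. Diekema and T.H. Koornwinder. Differentiation by integration using orthogonal polynomials, a survey. *Journal of Approximation Theory*, 164(5):637–667, 2012.

J. Fan and I. Gijbels. *Local Polynomial Modelling and Its Applications.* Chapman & Hall, London, 1996.

R. Frisch and F.V. Waugh. Partial time regressions as compared with individual trends. *Econometrica*, 1(4):387–401, 1933.

T. Gasser, H.-G. Müller, and V. Mammitzsch. Kernels for nonparametric curve estimation. *Journal of the Royal Statistical Society, Series B*, 47(2):238–252, 1985.

P.A. Gorry. General least-squares smoothing and differentiation by the convolution (Savitzky–Golay) method. *Analytical Chemistry*, 62(6):570–573, 1990.

J. Hájek and Z. Šidák. *Theory of Rank Tests.* Academic Press, New York, 1967.

M.C. Lovell. Seasonal adjustment of economic time series and multiple regression analysis. *Journal of the American Statistical Association*, 58(304):993–1010, 1963.

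H.-G. Müller. Weighted local regression and kernel methods for nonparametric curve fitting. *Journal of the American Statistical Association*, 82(397):231–238, 1987.

D. Ruppert and M.P. Wand. Multivariate locally weighted least squares regression. *The Annals of Statistics*, 22(3):1346–1370, 1994.

A. Savitzky and M.J.E. Golay. Smoothing and differentiation of data by simplified least squares procedures. *Analytical Chemistry*, 36(8):1627–1639, 1964.

A. Sidorenko and K.S. Riedel. Optimal boundary kernels and weightings for local polynomial regression. Manuscript, 1993. arXiv:1803.06044.

W. Wang and L. Lin. Derivative estimation based on difference sequence via locally weighted least squares regression. *Journal of Machine Learning Research*, 16(81):2617–2641, 2015.

W. Wang, P. Yu, L. Lin, and T. Tong. Robust estimation of derivatives using locally weighted least absolute deviation regression. *Journal of Machine Learning Research*, 20(60):1–49, 2019.
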